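\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\dn}{\partial_{\mathbf{n}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Null controllability of a fourth order degenerate parabolic equation by one scalar control, for almost every deformation of a domain in dimensions two and three}
\author{Claude}
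\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a fourth order degenerate parabolic equation in a smooth bounded domain of $\R^N$, with boundary conditions of Navier type and a singular potential that is at most critical for the Hardy inequality. The control is one scalar function of time acting at the singular point. Starting from any domain, we deform an arbitrarily small piece of the boundary by a small smooth random amount with an explicit law. For $N=2,3$ we prove that the equation is then almost surely null controllable in every time, with cost $\exp(T^{-N/(4-N)+o(1)})$ as $T\to0$. For $N\geq4$ null controllability fails in every domain. On almost every deformed domain in dimensions two and three, we also obtain local null controllability of the Kuramoto--Sivashinsky equation by one point actuator, when the anti-diffusion coefficient avoids a discrete set. The proof combines the moment method with Hadamard's formula and quantitative unique continuation.
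\end{abstract}

\section{Introduction and main results}
This paper asks whether a parabolic equation in several space variables can be driven to rest by one scalar control acting at a fixed point. In one dimension this is the classical setting of the moment method \cite{FR,Dol}, which also covers controls placed at a degenerate or singular endpoint \cite{BHV,GL}. For the heat equation in dimension $N\ge2$, M\"untz's theorem rules it out, see \cite{Mil}. Our starting point is the work of Galo-Mendoza \cite{GM}, who controls a fourth order degenerate/singular equation on an interval with a single control at the singular endpoint. His operator is the radial part of an operator in $\R^N$, so his theorem can be read as the control of the radial states of a ball from its center. The other states of the ball do not feel the control. We show that in dimensions two and three the same control acts on \emph{all} states, and drives them exactly to zero, after almost every deformation of a small piece of the boundary.

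The null controllability results that we know for fourth order parabolic equations in several dimensions use infinite dimensional controls. These are supported in an open set \cite{GK,LRR}, in part of the boundary of a rectangle \cite{Tak}, or in a piece of a cross section of a cylinder \cite{HM}. Stabilization of the two-dimensional Kuramoto--Sivashinsky equation by arrays of point actuators is studied in \cite{TG}. For a scalar control, the minimal time depends on how fast the eigenvalues cluster and on how small the eigenfunctions are at the actuator \cite{ABGT}. When the spectrum is explicit, these are Diophantine questions. For general domains, the theorems on generic simplicity \cite{Mic,Uhl} give no rates. Most of our work consists in proving sufficient rates.

Let $N\ge2$. We call $\Omega\subset\R^N$ \emph{admissible} if it is a bounded connected open set of class $C^\infty$ containing $0$. Consider
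\begin{equation}\label{op}
\A u:=-\dv(|x|^\alpha\nabla u)-\beta|x|^{\alpha-2}x\cdot\nabla u-\frac{\mu}{|x|^{2-\alpha}}u,
\end{equation}
where
\begin{equation}\label{par}
0\le\alpha<2,\qquad \beta\in\R,\qquad \mu\le\mu_*:=\frac{(N+\alpha+\beta-2)^2}{4}.
\end{equation}
On radial functions this is the operator of \cite{GM}, with $\beta+N-1$ in place of $\beta$. Put
\[
\kappa:=\frac{2-\alpha}{2},\qquad \sigma:=\sqrt{\mu_*-\mu},\qquad \nu:=\frac\sigma\kappa,\qquad \gamma:=\sigma-\frac{N+\alpha+\beta-2}{2}.
\]
The weighted boundary operator at the singular point is
\[
\CC u:=\lim_{x\to0}\frac{u(x)}{|x|^\gamma E(x)},\qquad
E(x):=\frac1{|\mathbb S^{N-1}|}\begin{cases}|x|^{-2\sigma}/(2\sigma)&\text{if }\sigma>0,\\ \log(1/|x|)&\text{if }\sigma=0.\end{cases}
\]
For $r\in\{0,1\}$ we study the system
\begin{equation}\label{sys}
\left\{\begin{aligned}
&u_t+\A^2u=0&&\text{in }(\Omega\setminus\{0\})\times(0,T),\\
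&u=\A u=0&&\text{on }\partial\Omega\times(0,T),\\
&\CC(\A^ru)=f(t),\quad \CC(\A^{1-r}u)=0&&\text{on }(0,T),\\
&u(\cdot,0)=u_0\in L^2_\beta(\Omega):=L^2(\Omega;|x|^\beta dx).
\end{aligned}\right.
\end{equation}
As in \cite{GM}, solutions are defined by transposition (Definition \ref{weak}). For $\alpha=\beta=\mu=0$ and $r=1$ the equation is $u_t+\Delta^2u=f(t)\delta_0$.

The system is null controllable at time $T$ if for each $u_0\in L^2_\beta(\Omega)$ some $f\in L^2(0,T)$ gives $u(T)=0$. With $\inf\emptyset=\infty$, the cost is
\[
\K(T,\Omega):=\sup_{\|u_0\|_{L^2_\beta}\le1}\inf\{\|f\|_{L^2(0,T)}:u(T)=0\}.
\]

We now describe the deformations. Fix an admissible $\Omega_0$ with outer normal $\nn$, and any nonempty open set $\Sigma\subset\partial\Omega_0$. Use a chart to identify the closure of $Q:=(0,1)^{N-1}$ with a subset of $\Sigma$. Fix a real nonzero $\chi\in C_c^\infty(Q)$, and let $(e_j)_{j\ge1}$ be the real trigonometric orthonormal basis of $L^2(Q)$, ordered by frequency. For $\xi\in[-1,1]^{\mathbb N}$ set
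\begin{equation}\label{hxi}
h_\xi:=\delta\,\chi\sum_{j\ge1}a_j\xi_je_j,\qquad a_j:=j^{-\log\log(j+2)}.
\end{equation}
The series converges in $C^\infty$, uniformly in $\xi$. The amplitude $\delta>0$ is any number below a threshold depending on $\Omega_0$, the chart and $\chi$. Let $\Omega_\xi$ be the admissible domain with boundary $\{y+h_\xi(y)\nn(y):y\in\partial\Omega_0\}$. Let $\PP$ be the law under which the $\xi_j$ are independent and uniform on $[-1,1]$.

\begin{theorem}\label{main}
Assume \eqref{par} and let $r\in\{0,1\}$.
\begin{enumerate}
\item \textbf{Null controllability.} Let $N\in\{2,3\}$. For $\PP$-almost every $\xi$, system \eqref{sys} on $\Omega_\xi$ is null controllable at every time $T>0$.
\item \textbf{Upper bound for the cost.} For the same $\xi$ and every $\eps>0$ there is $C>0$ such that
\[
\K(T,\Omega_\xi)\le\exp\Big(C\,T^{-\frac N{4-N}-\eps}\Big),\qquad 0<T\le1.
\]
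\item \textbf{Lower bound for the cost.} Let $N\in\{2,3\}$. For every admissible $\Omega$ there are $c,T_0>0$ such that
\[
\K(T,\Omega)\ge\exp\Big(c\,T^{-\frac N{4-N}}\Big),\qquad 0<T\le T_0.
\]
\item \textbf{Sharpness of the dimension.} If $N\ge4$, system \eqref{sys} is not null controllable, for any admissible $\Omega$ and any $T>0$.
\end{enumerate}
\end{theorem}

Statements 1 and 2 are the substance of the theorem. Statements 3 and 4 follow from Weyl's law by classical arguments, and show that the exponent of $T$ and the range of dimensions are optimal. We do not know whether one can take $\eps=0$. The cost estimate is strong enough to treat nonlinear equations.

\begin{theorem}\label{KS}
Let $N\in\{2,3\}$. For $\PP$-almost every $\xi$ the following holds. Let $(\lambda_k)$ be the Dirichlet eigenvalues of $-\Delta$ on $\Omega_\xi$, let $\varrho\in\R\setminus\{\lambda_k+\lambda_l:k\ne l\}$, and let $T>0$. If $\|u_0\|_{L^2(\Omega_\xi)}$ is small enough, there is $f\in L^2(0,T)$ such that the problem
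\[
u_t+\Delta^2u+\varrho\Delta u+\tfrac12|\nabla u|^2=f(t)\delta_0\ \text{ in }\Omega_\xi\times(0,T),\qquad u=\Delta u=0\ \text{ on }\partial\Omega_\xi,\qquad u(0)=u_0,
\]
has a unique solution in $C([0,T];L^2)\cap L^2(0,T;H^2\cap H^1_0)$, and $u(T)=0$.
\end{theorem}

\begin{remark}
Exceptional domains cannot be avoided. A ball centered at $0$ is one, since it has multiple eigenvalues. For $\alpha=\beta=\mu=0$, every admissible $\Omega$ has arbitrarily small translates that are exceptional, by the mechanism of \cite{Dol}. Indeed, every ball in $\Omega$ contains a zero of the normalized eigenfunction $\Phi_k$ when $k$ is large. Hence the points $x_0$ with $|\Phi_k(x_0)|<e^{-k\lambda_k^2}$ for infinitely many $k$ form a dense $G_\delta$ set. If the control acts at such a point, formula \eqref{modes} below shows that $\sum_kk^{-1}\Phi_k$ cannot be driven to zero in any time.
\end{remark}

Section \ref{s2} contains the functional setting and the estimates valid in every domain. Section \ref{s3} proves the almost sure lower bounds for the spectral gaps and for the eigenfunctions at the singular point. Section \ref{s4} solves the moment problem, and Section \ref{s5} proves Theorem \ref{main}. In Section \ref{s6} we prove Theorem \ref{KS} and treat equations of order $2m$. The classical results that we use are stated in the Appendix.

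\section{Functional framework and weak solutions}\label{s2}
In this section $\Omega$ is admissible, $B_\rho$ is the ball of radius $\rho$ centered at $0$, and $R>0$ satisfies $\overline B_{3R}\subset\Omega$. We write $\Omega^*:=\overline\Omega\setminus B_R$. Positive constants $c,C$ may change from line to line and never depend on $k$.

The substitution $u=|x|^\gamma v$ is unitary from $L^2(\Omega;w\,dx)$ onto $L^2_\beta(\Omega)$, and turns \eqref{op} into
\[
-w^{-1}\dv(p\nabla v),\qquad p:=|x|^{2\sigma+2-N},\qquad w:=|x|^{2\sigma+2\kappa-N}.
\]
From now on we work in these variables and keep the symbol $\A$. Thus $\CC v=\lim_{x\to0}v/E$. The inner product and norm of $L^2(\Omega;w\,dx)$ are denoted by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$.

Let $\V$ be the completion of $C_c^\infty(\Omega\setminus\{0\})$ for the form $q(u,v):=\int_\Omega p\nabla u\cdot\nabla v$. Suppose $\Omega\subset B_{R'}$. Since $\int_\rho^{R'}s^{-2\sigma-1}ds\le\rho^{-2\sigma}\log(R'/\rho)$, the Cauchy--Schwarz inequality along rays gives
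\begin{equation}\label{hardy}
\int_{B_t}wv^2\le q(v,v)\int_0^t\rho^{2\kappa-1}\log(R'/\rho)\,d\rho,\qquad 0<t\le R',\quad v\in\V.
\end{equation}
Together with Rellich's theorem away from $0$, this shows that $\V$ embeds compactly in $L^2(\Omega;w\,dx)$. We realize $\A$ as the positive self-adjoint operator associated with $q$. Its domain consists of the $v\in\V$ for which $\A v$, computed in $\Omega\setminus\{0\}$, has finite norm. Let $0<\lambda_1\le\lambda_2\le\cdots$ be its eigenvalues and $(\Phi_k)$ a real orthonormal basis of eigenfunctions.

\begin{lemma}\label{weyl}
There is $W>0$ such that $\#\{k:\lambda_k\le\lambda\}=W\lambda^{N/2}+O(\lambda^{(N-1)/2})$ for $\lambda\ge1$. In particular,
\begin{equation}\label{count}
ck^{2/N}\le\lambda_k\le C_0k^{2/N},\qquad \#\{l:|\lambda_l-\lambda_k|\le1\}\le Ck^{1-1/N}.
\end{equation}
\end{lemma}
\begin{proof}
Let $n\ge0$ be the least integer with $2^{-2\kappa n}\lambda\le1$. Apply Dirichlet--Neumann bracketing along the spheres $|x|=2^{-i}R$, $0\le i\le n$. Formula \eqref{W} applies to the outer piece and to the annulus $B_R\setminus\overline B_{R/2}$.

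A dilation by $t$ multiplies the eigenvalues by $t^{-2\kappa}$. The $i$-th annulus therefore contributes its Weyl term with error $O((2^{-2\kappa i}\lambda)^{(N-1)/2})$, and these errors sum to $O(\lambda^{(N-1)/2})$. The innermost ball contributes at most the number of Neumann eigenvalues of $B_R$ in $[0,1]$, which is finite by \eqref{hardy} and a cutoff. Its Weyl term is a constant times $(2^{-2\kappa n}\lambda)^{N/2}\le1$.
\end{proof}

The mean of $\Phi_k$ over the sphere $|x|=\rho\le3R$ is a finite energy solution of the radial equation. By Appendix \ref{bessel} it equals $b_kP_{\lambda_k}(\rho)$, where $P_\lambda$ is given by \eqref{P} and
\[
b_k=\OO(\Phi_k),\qquad \OO(v):=\lim_{\rho\to0}\frac1{|\partial B_\rho|}\int_{\partial B_\rho}v\,dS.
\]
It is convenient to replace $b_k$ by an inner product. Let $\rho_k:=c_0k^{-1/(N\kappa)}$, where $0<c_0\le R/2$ and $\sqrt{C_0}\,c_0^\kappa\le\kappa$. Set
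\[
\zeta_k:=\Big(\int_{B_{\rho_k}}w\Big)^{-1}\mathbf 1_{B_{\rho_k}},\qquad M_k:=\langle\Phi_k,\zeta_k\rangle=b_k\langle P_{\lambda_k},\zeta_k\rangle.
\]
By \eqref{Pb},
\begin{equation}\label{Mk}
\tfrac12\le\langle P_{\lambda_k},\zeta_k\rangle\le1,\qquad |M_k|\le|b_k|\le2|M_k|\le2\|\zeta_k\|\le Ck^C.
\end{equation}

\subsection{Solutions of system \eqref{sys}}
Let $\HH^s$ be the space with norm $(\sum_k\lambda_k^{2s}|\langle v,\Phi_k\rangle|^2)^{1/2}$, and let $S(t):=e^{-t\A^2}$. By \eqref{count} and \eqref{Mk} we can fix $s\ge1$ with $\sum_k\lambda_k^{2-2s}b_k^2<\infty$. Since $|P_\lambda|\le1$, we have $\OO(\A^{1-r}z)=\sum_k\lambda_k^{1-r}b_k\langle z,\Phi_k\rangle$ for $z\in\HH^s$.

The flux of $-p\nabla E$ through each sphere $\partial B_\rho$ equals $1$. Thus, for $u$ vanishing on $\partial\Omega$, Green's formula formally reads $\langle\A u,z\rangle=\langle u,\A z\rangle-(\CC u)\OO(z)$. Applying it twice leads to the following definition.

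\begin{definition}\label{weak}
A weak solution of \eqref{sys} is a function $u\in C([0,T];\HH^{-s})$ such that
\[
\langle u(\tau),z\rangle=\langle u_0,S(\tau)z\rangle+\int_0^\tau f(t)\,\OO\big(\A^{1-r}S(\tau-t)z\big)\,dt\qquad\text{for all }\tau\in[0,T],\ z\in\HH^s.
\]
\end{definition}

The functional $z\mapsto\OO(\A^{1-r}z)$ belongs to $\HH^{-s}$. Duhamel's formula in $\HH^{-s}$ therefore gives a unique weak solution for each $u_0$ and each $f\in L^2(0,T)$. With $\Lambda_k:=\lambda_k^2$ and $\mathsf B_k:=\lambda_k^{1-r}b_k$, it satisfies
\begin{equation}\label{modes}
\langle u(T),\Phi_k\rangle=e^{-\Lambda_kT}\langle u_0,\Phi_k\rangle+\mathsf B_k\int_0^Tf(t)e^{-\Lambda_k(T-t)}dt.
\end{equation}

\subsection{Normal derivatives on small pieces of the boundary}
Suppose that $v\in D(\A)$ satisfies $(\A-\lambda_k)v=t\Phi_k$ outside $B_{R/2}$ for some $t\in\R$. Iterating the elliptic estimates away from $0$ shows that $v$ is smooth on $\Omega^*$, with
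\begin{equation}\label{ell}
\|v\|_{C^2(\Omega^*)}\le Ck^C(\|v\|+|t|).
\end{equation}
This applies in particular to $v=\Phi_k$. The next lemma is a boundary form of the vanishing order estimates of \cite{DF,Lin}.

\begin{lemma}\label{uc}
Let $L\ge1$. Let $U(x,z)$ be a smooth solution of $U_{zz}=\A U$ on $\Omega^*\times[-2,2]$ that vanishes for $x\in\partial\Omega$. Assume that $|U|\le e^L$ and $\sup_{\partial\Omega}|\dn U(\cdot,0)|\ge e^{-L}$. Then, for $y\in\partial\Omega$ and $0<\rho\le1/2$,
\begin{equation}\label{ucU}
\sup\{|\dn U(x,z)|:x\in\partial\Omega,\ |x-y|\le\rho,\ |z|\le\rho\}\ge\rho^{CL}.
\end{equation}
Moreover,
\begin{equation}\label{ucPhi}
\sup\{|\dn\Phi_k(x)|:x\in\partial\Omega,\ |x-y|\le\rho\}\ge\rho^{Ck^{1/N}}.
\end{equation}
The constant $C$ does not depend on $U,L,y,\rho,k$.
\end{lemma}
\begin{proof}
The equation is $\dv_x(p\nabla_xU)+\partial_z(w\partial_zU)=0$. The boundary gradient estimate gives $\sup|U|\ge ce^{-L}$ on $(\overline\Omega\setminus B_{2R})\times[-1,1]$.

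Double $\overline\Omega\setminus\overline B_R$ across $\partial\Omega$ using boundary normal coordinates. The double is connected because $N\ge2$. The coefficient matrix has no mixed normal-tangential entries, so its reflection is Lipschitz, and the odd extension of $U$ is a weak solution. By \eqref{U1}, the supremum of $|U|$ on a ball of small radius $\rho$ about $(y,0)$ is at least $\rho^{CL}$. Inequality \eqref{U2} and $|U|\le e^L$ now give \eqref{ucU} for small $\rho$. Enlarging $C$ covers all $\rho\le1/2$.

For \eqref{ucPhi} we use Rellich's identity. The vector field
\[
2p\,(x\cdot\nabla\Phi_k)\nabla\Phi_k+(\lambda_kw\Phi_k^2-p|\nabla\Phi_k|^2)\,x
\]
has divergence $(2\sigma+2\kappa)\lambda_kw\Phi_k^2-2\sigma p|\nabla\Phi_k|^2$. Its flux through $\partial B_\rho$ is bounded by $\rho$ times an integrable function of $\rho$, so it tends to zero along a sequence $\rho\to0$. Hence
\[
\int_{\partial\Omega}p\,(x\cdot\nn)|\dn\Phi_k|^2dS=2\kappa\lambda_k,
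\]
and $\sup_{\partial\Omega}|\dn\Phi_k|\ge c$. By \eqref{ell}, we may apply \eqref{ucU} to $U=e^{\sqrt{\lambda_k}z}\Phi_k$ with $L=Ck^{1/N}$.
\end{proof}

\section{Spectral estimates on the deformed domains}\label{s3}
In this section $N\ge2$ is arbitrary. Both estimates follow the same plan. If a gap or a coefficient $b_k$ is very small, we find a coordinate $\xi_j$ to which it is sensitive, with a bound on $j$. We then integrate in $\xi_j$ alone and apply the Borel--Cantelli lemma.

\subsection{Hadamard's formula and the choice of a direction}
Fix $R$ with $\overline B_{3R}\subset\Omega_0$. Extend the vector field $\delta a_j\chi e_j\nn$ to a field $V_j\in C_c^\infty(\R^N\setminus\overline B_{3R};\R^N)$, constantly along the normals and multiplied by a fixed cutoff. We take $\delta$ so small that $\sum_j\|V_j\|_{C^1}\le1/4$. Then $\Theta_\xi:=\mathrm{id}+\sum_j\xi_jV_j$ is a diffeomorphism of $\R^N$ that maps $\Omega_0$ onto $\Omega_\xi$ and is the identity on $B_{3R}$.

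We identify functions on $\Omega_\xi$ with functions on $\Omega_0$ through the unitary map
\[
v\longmapsto\Big(\frac{(w\circ\Theta_\xi)\det D\Theta_\xi}{w}\Big)^{1/2}v\circ\Theta_\xi.
\]
The energy of $\Omega_\xi$ becomes a form $q_\xi$ on the fixed space $\V=\V(\Omega_0)$. Its coefficients do not depend on $\xi$ in $B_{3R}$. Elsewhere they are continuous in $\xi$ and analytic in each $\xi_j$, with uniform bounds. Writing $\partial_j=\partial/\partial\xi_j$ and using \eqref{hardy}, we get
\begin{equation}\label{forms}
cq_0(v,v)\le q_\xi(v,v)\le Cq_0(v,v),\qquad |\partial_jq_\xi(v,v)|+|\partial_j^2q_\xi(v,v)|\le Cq_\xi(v,v),
\end{equation}
uniformly in $\xi$ and $j$.

In particular, $\lambda_k(\xi)\le C_0k^{2/N}\le C_0k$ with $C_0$ independent of $\xi$, so we can use the same $\zeta_k$ for all $\xi$. The eigenvalues are continuous in $\xi$. On the open set where $\lambda_k$ is simple, $\pm\Phi_k\in\V$ is continuous as well. The events considered below are therefore Borel.

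Let $X_j:=V_j\circ\Theta_\xi^{-1}$, and define on $\Omega_\xi$
\[
D_jv:=X_j\cdot\nabla v+\frac{\dv(wX_j)}{2w}v,\qquad I_j(Z):=\int_{\partial\Omega_\xi}p\,Z\,(X_j\cdot\nn)\,dS.
\]
All forms are extended \emph{bilinearly} to complex functions.

\begin{lemma}\label{had}
If $u,v\in D(\A)$ are smooth on $\Omega_\xi^*$ and $\lambda\in\R$, then
\[
\partial_jq_\xi(u,v)=-I_j(\dn u\,\dn v)-\langle D_ju,(\A-\lambda)v\rangle-\langle(\A-\lambda)u,D_jv\rangle.
\]
Moreover, $\langle D_ju,v\rangle+\langle u,D_jv\rangle=0$.
\end{lemma}
\begin{proof}
The last expression is the integral of $\dv(wuvX_j)$, which is zero. When $\xi_j$ varies, the boundary moves with velocity $X_j$, and the function identified with $u$ has derivative $-D_ju$ at a fixed point. Thus
\[
\partial_jq_\xi(u,v)=I_j(\dn u\,\dn v)-\int p\nabla D_ju\cdot\nabla v-\int p\nabla u\cdot\nabla D_jv.
\]
The function $D_ju$ vanishes on $B_{3R}$ and equals $(X_j\cdot\nn)\dn u$ on $\partial\Omega_\xi$. Hence the first integral equals $I_j(\dn u\,\dn v)+\langle D_ju,\A v\rangle$, and the second is treated in the same way. The terms containing $\lambda$ cancel.
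\end{proof}

Fix a closed ball in $Q$ on which $\chi$ does not vanish, and let $\Sigma_\xi\subset\partial\Omega_\xi$ be its image under $\Theta_\xi$.

\begin{lemma}\label{dir}
For each $\xi$ there is $C>0$ with the following property. Let $L\ge1$ and let $Z\in C^1(\partial\Omega_\xi;\mathbb C)$ satisfy $\|Z\|_{C^1}\le e^L$ and $\sup_{\Sigma_\xi}|Z|\ge e^{-L}$. Then
\[
|I_j(Z)|\ge e^{-CL\log(2L)}\qquad\text{for some }j\le e^{CL}.
\]
\end{lemma}
\begin{proof}
Since $\|D\Theta_\xi-\mathrm{Id}\|\le1/4$, the normal of $\partial\Omega_0$ at $y$ is transversal to $\partial\Omega_\xi$ at $\Theta_\xi(y)$. A change of variables therefore gives $I_j(Z)=a_j\widehat F_j$, where
\[
\widehat F_j=\int_QFe_j,\qquad F=\chi\,\omega_\xi\,(Z\circ\Theta_\xi),
\]
and $\omega_\xi$ is smooth, positive and independent of $j$. We have $\|F\|_{C^1}\le Ce^L$ and $\sup|F|\ge ce^{-L}$, so $\|F\|_{L^2}\ge e^{-CL}$.

As $F$ has compact support in $Q$, Parseval's identity for $\nabla F$ gives $\sum_{j>n}|\widehat F_j|^2\le Cn^{-2/(N-1)}e^{2L}$. For some $n\le e^{CL}$ this is at most $\|F\|_{L^2}^2/2$. Then $|\widehat F_j|\ge e^{-CL}$ for some $j\le n$. Finally, $a_j\ge e^{-CL\log(2L)}$ by \eqref{hxi}.
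\end{proof}

\subsection{Separation of the eigenvalues}
Level spacing estimates for random Schr\"odinger operators near the bottom of the spectrum were proved in \cite{DE} by means of discriminants and Cartan's lemma. Here we need all energies. We use instead two classical facts, the concavity of the sum of the lowest eigenvalues and the repulsion term in second order perturbation theory. Put
\[
g_k:=\lambda_{k+1}-\lambda_k,\qquad \Psi_k:=\Phi_k+i\Phi_{k+1},\qquad \mathcal E_{jk}:=|\partial_jq_\xi(\Psi_k,\Psi_k)|.
\]

\begin{lemma}\label{line}
Fix all coordinates except $t=\xi_j$, and assume that the spectrum is simple for almost every $t$. Then
\[
\int_{\{t\in[-1,1]:\,g_k\le d\}}\mathcal E_{jk}^2\,dt\le Ck^2d\qquad\text{for all }d>0,
\]
where $C$ does not depend on $j$, $k$, $d$ or the other coordinates.
\end{lemma}
\begin{proof}
Dots denote derivatives in $t$, and $\dot q_{il}:=\dot q(\Phi_i,\Phi_l)$. By Appendix \ref{pert}, the eigenvalues lie on analytic branches. Their logarithmic derivatives are bounded by \eqref{forms}, so only finitely many branches meet a bounded interval. No two branches coincide identically. Hence $\lambda_1,\dots,\lambda_{k+1}$ are simple outside a finite set of values of $t$.

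Let $S_0:=0$ and $S_n:=\lambda_1+\dots+\lambda_n$ for $1\le n\le k+1$. Outside that finite set, \eqref{forms} and \eqref{PT} give $|\dot S_n|\le Ck^2$ and
\begin{equation}\label{conc}
\ddot S_n=\sum_{i\le n}\ddot q(\Phi_i,\Phi_i)-2\sum_{i\le n<l}\frac{\dot q_{il}^2}{\lambda_l-\lambda_i}\le Ck^2-\frac{2\dot q_{n,n+1}^2}{g_n}.
\end{equation}
Since $S_n$ is the minimum of finitely many analytic functions, all jumps of $\dot S_n$ are negative. So $\dot S_n-Ck^2t$ is nonincreasing, and the total variation of $\dot S_n$ is at most $Ck^2$. Integrating \eqref{conc} with $n=k$ yields
\[
\int_{\{g_k\le d\}}\dot q_{k,k+1}^2\,dt\le d\int_{-1}^1\frac{\dot q_{k,k+1}^2}{g_k}\,dt\le Ck^2d.
\]
Next, $g_k=S_{k+1}-2S_k+S_{k-1}$, so the supremum of $|\dot g_k|$ and the variation of $\dot g_k$ are at most $Ck^2$. Integration by parts gives
\[
\int_{\{g_k\le d\}}\dot g_k^2\,dt=\int_{-1}^1\dot g_k\,\frac{d}{dt}\min(g_k,d)\,dt\le Ck^2d.
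\]
The lemma follows because $\mathcal E_{jk}^2=\dot g_k^2+4\dot q_{k,k+1}^2$.
\end{proof}

\begin{proposition}\label{gap}
For almost every $\xi$ the spectrum is simple and, for every $\eps>0$,
\[
\min_{l\ne k}|\lambda_l-\lambda_k|\ge\exp(-k^{1/N+\eps})\qquad\text{for all large }k.
\]
\end{proposition}
\begin{proof}
Fix any $\xi$ and let $Z_k:=(\dn\Psi_k)^2$. No cancellation can occur in this complex square, since
\[
|Z_k|=|\dn\Phi_k|^2+|\dn\Phi_{k+1}|^2.
\]
By \eqref{ell} and \eqref{ucPhi}, Lemma \ref{dir} applies to $Z_k$ with $L=C_\xi k^{1/N}$. Also, Lemma \ref{had} with $\lambda=\lambda_k$ and the bound $\|D_j\Psi_k\|\le C\lambda_{k+1}^{1/2}$ give
\begin{equation}\label{EI}
\mathcal E_{jk}\ge|I_j(Z_k)|-Ck\,g_k\qquad\text{for all }j.
\end{equation}

\emph{Simplicity.} Each $\lambda_k$ is Lipschitz in each $\xi_j$. By Fubini's theorem, almost surely all the derivatives $\partial_j\lambda_k$ exist. Take such a $\xi$, and suppose that $\lambda_k=\lambda_{k+1}$ with $k$ minimal. As a function of $\xi_j$, $\lambda_k$ is locally the minimum of the branches through this eigenvalue. Its differentiability forces their slopes to be equal. Thus $\partial_jq_\xi$ is a multiple of the inner product on the eigenspace, and $\mathcal E_{jk}=0$. By \eqref{EI}, $I_j(Z_k)=0$ for all $j$, which contradicts Lemma \ref{dir}.

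\emph{The rate.} Let $\eta_k:=\exp(-k^{1/N+\eps})$. For $k\ge k_0(\xi)$, Lemma \ref{dir} provides $j\le1/\eta_k$ with $|I_j(Z_k)|\ge2\eta_k$. If also $g_k\le\eta_k^4$, then $\mathcal E_{jk}\ge\eta_k$ by \eqref{EI}. By the first part, Lemma \ref{line} applies on almost every coordinate line. Hence
\[
\sum_{j\le1/\eta_k}\PP\big(g_k\le\eta_k^4,\ \mathcal E_{jk}\ge\eta_k\big)\le\eta_k^{-1}\cdot\eta_k^{-2}\cdot Ck^2\eta_k^4=Ck^2\eta_k.
\]
This is summable in $k$, so almost surely $g_k>\eta_k^4$ for large $k$. Letting $\eps$ run through a sequence tending to zero completes the proof.
\end{proof}

\subsection{The eigenfunctions at the singular point}
The actuator is tied to the singularity, so we cannot move it away from the nodal sets. We must show that a distant piece of the boundary influences $b_k$.

Suppose that $\lambda_k$ is simple. Let $G\in D(\A)$ be the solution of
\begin{equation}\label{G}
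(\A-\lambda_k)G=\zeta_k-M_k\Phi_k,\qquad \langle G,\Phi_k\rangle=0.
\end{equation}
By \eqref{PT}, $\partial_jM_k=-\partial_jq_\xi(\Phi_k,G)$. The function $D_j\Phi_k$ vanishes on the support of $\zeta_k$ and is orthogonal to $\Phi_k$. Lemma \ref{had} thus gives
\begin{equation}\label{dM}
\partial_jM_k=I_j(\dn\Phi_k\,\dn G).
\end{equation}

Now pair \eqref{G} with the radial solution $P_{\lambda_k}$. Near $0$ this function agrees with an element of $D(\A)$, by Appendix \ref{bessel}. Green's formula therefore has no term at the origin, and
\[
-\int_{\partial\Omega_\xi}p\,P_{\lambda_k}\dn G\,dS=\langle\zeta_k,P_{\lambda_k}\rangle-M_k\langle\Phi_k,P_{\lambda_k}\rangle\ge\tfrac12-C|M_k|.
\]
Since $|P_{\lambda_k}|\le1$, there is $c>0$ such that
\begin{equation}\label{Glow}
|M_k|\le c\quad\Longrightarrow\quad\sup_{\partial\Omega_\xi}|\dn G|\ge c.
\end{equation}
Finally, the function
\begin{equation}\label{lift}
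U(x,z):=e^{\sqrt{\lambda_k}z}\Big(G(x)-\frac{M_kz}{2\sqrt{\lambda_k}}\Phi_k(x)\Big)
\end{equation}
solves $U_{zz}=\A U$ on $\Omega_\xi^*\times\R$ and vanishes for $x\in\partial\Omega_\xi$.

\begin{proposition}\label{point}
For almost every $\xi$ we have $b_k\ne0$ for all $k$ and, for every $\eps>0$,
\[
|b_k|\ge\exp(-k^{2/N+\eps})\qquad\text{for all large }k.
\]
\end{proposition}
\begin{proof}
By \eqref{Mk} it suffices to consider $M_k$.

\emph{Step 1: nonvanishing.} Suppose that $\lambda_k$ is simple and $M_k=0$. By \eqref{Glow}, \eqref{lift} and Lemma \ref{uc}, neither $\dn G$ nor $\dn\Phi_k$ vanishes on a nonempty open subset of $\partial\Omega_\xi$. Their product is thus not identically zero on $\Sigma_\xi$. By \eqref{dM} and Lemma \ref{dir}, $\partial_jM_k\ne0$ for some $j$. On a line in the direction $\xi_j$, the points where $\lambda_k$ is simple, $M_k=0$ and $\partial_jM_k\ne0$ are isolated. Hence $\PP(M_k=0)=0$.

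\emph{Step 2: choice of a direction.} Set
\[
L_k:=k^{1/N+\eps},\qquad d_k:=e^{-L_k},\qquad \eta_k:=\exp(-k^{2/N+2\eps}).
\]
Let $F_k$ be the event that $\min_{l\ne k}|\lambda_l-\lambda_k|\ge d_k$ and $|M_k|\le\eta_k^5$. We claim that if $k\ge k_0(\xi)$ and $\xi\in F_k$, then $|\partial_jM_k|\ge\eta_k$ for some $j\le1/\eta_k$. In this step constants may depend on $\xi$.

We have $\|G\|\le\|\zeta_k\|/d_k$. For large $k$, \eqref{ell} gives $\|G\|_{C^2(\Omega_\xi^*)}\le e^{2L_k}$. By \eqref{Glow}, Lemma \ref{uc} applies to \eqref{lift} with $L=3L_k$. Fix $y\in\Sigma_\xi$ and $0<\rho\le1/2$ so that all points of $\partial\Omega_\xi$ within distance $2\rho$ of $y$ lie in $\Sigma_\xi$. We obtain $x_1\in\partial\Omega_\xi$ with $|x_1-y|\le\rho$ and
\[
|\dn G(x_1)|\ge e^{-CL_k}-Ck^C\eta_k^5\ge2e^{-C'L_k}.
\]
The $C^2$ bound then shows that $|\dn G|\ge e^{-C'L_k}$ on the boundary ball of radius $e^{-C''L_k}$ about $x_1$. This ball lies in $\Sigma_\xi$. By \eqref{ucPhi} it contains a point where $|\dn\Phi_k|\ge\exp(-CL_kk^{1/N})$.

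So Lemma \ref{dir} applies to $Z=\dn\Phi_k\,\dn G$ with $L=Ck^{2/N+\eps}$. The claim follows from \eqref{dM}.

\emph{Step 3: the probability estimate.} Here all constants are independent of $\xi$ and $j$. Let $F_{jk}:=F_k\cap\{|\partial_jM_k|\ge\eta_k\}$. Fix all coordinates but $t=\xi_j$, and suppose that $t_0$ corresponds to a point of $F_{jk}$. The first $k+1$ eigenvalues are $Ck$-Lipschitz in $t$. For large $k$, the eigenvalue $\lambda_k$ thus stays at distance at least $d_k/2$ from the others when $|t-t_0|\le\eta_k^2$.

On this interval the reduced resolvent has norm at most $Ck/d_k$ from $\V'$ to $\V$. Differentiating the eigenvalue equation gives, for $v\in\V$ orthogonal to $\Phi_k$,
\[
(q-\lambda_k)(\dot\Phi_k,v)=-\dot q(\Phi_k,v),\qquad
(q-\lambda_k)(\ddot\Phi_k,v)=-2(\dot q-\dot\lambda_k)(\dot\Phi_k,v)-\ddot q(\Phi_k,v).
\]
Also $\langle\dot\Phi_k,\Phi_k\rangle=0$ and $\langle\ddot\Phi_k,\Phi_k\rangle=-\|\dot\Phi_k\|^2$. Hence, for large $k$,
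\[
|\ddot M_k|\le\|\zeta_k\|\,\|\ddot\Phi_k\|\le Ck^Cd_k^{-2}\le\frac1{2\eta_k}.
\]
It follows that $|\dot M_k|\ge\eta_k/2$ on the interval. The part of it where $|M_k|\le\eta_k^5$ has length at most $4\eta_k^4$.

Cover $[-1,1]$ by at most $3\eta_k^{-2}$ intervals of length $\eta_k^2$, and apply this bound to each one that meets $F_{jk}$. We get $\PP(F_{jk})\le12\eta_k^2$, so $\sum_k\sum_{j\le1/\eta_k}\PP(F_{jk})<\infty$. By the Borel--Cantelli lemma and Step 2, almost surely only finitely many $F_k$ occur. Proposition \ref{gap} then gives $|M_k|>\eta_k^5$ for large $k$. We conclude by letting $\eps\to0$ along a sequence.
\end{proof}

\section{A biorthogonal family for the moment problem}\label{s4}
We follow the method of Fattorini and Russell \cite{FR}, with a multiplier of Ingham type \cite{Ing}.

\begin{proposition}\label{mom}
Let $0<\theta<1$. Let $\Lambda_k>0$ and $\mathsf B_k\in\R$ satisfy, for all $k\ge1$ and $\eps>0$,
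\begin{equation}\label{hyp}
ck^{1/\theta}\le\Lambda_k\le Ck^{1/\theta},\qquad |\mathsf B_k|\prod_{l\ne k}\min(1,|\Lambda_l-\Lambda_k|)\ge\exp(-C_\eps k^{1+\eps}).
\end{equation}
Then for $0<T\le1$ and every real sequence $(y_k)\in\ell^2$ there is a real $f\in L^2(0,T)$ such that
\[
e^{-\Lambda_kT}y_k+\mathsf B_k\int_0^Tf(t)e^{-\Lambda_k(T-t)}dt=0\qquad\text{for all }k,
\]
and $\|f\|_{L^2}\le\exp\big(C'_\eps T^{-\frac\theta{1-\theta}-\eps}\big)\|y\|_{\ell^2}$ for every $\eps>0$.
\end{proposition}
\begin{proof}
Let $\Pi_k(z):=\prod_{l\ne k}(1-z/\Lambda_l)$. Then
\[
\log|\Pi_k(z)|\le\int_0^\infty\log\Big(1+\frac{|z|}{cx^{1/\theta}}\Big)dx=C_1|z|^\theta.
\]
At $z=\Lambda_k$, the factors with $\Lambda_l\ge2\Lambda_k$ have $l\ge ck$, and their product is at least $\exp(-2\Lambda_k\sum_{l\ge ck}\Lambda_l^{-1})\ge e^{-Ck}$. There are at most $Ck$ other factors, each of modulus at least $\min(1,|\Lambda_l-\Lambda_k|)/(2\Lambda_k)$. Therefore
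\begin{equation}\label{Pilow}
|\mathsf B_k\Pi_k(\Lambda_k)|\ge\exp(-C_\eps k^{1+\eps}).
\end{equation}

Set $\ell_n:=2e\,((C_1+1)/n)^{1/\theta}$, and choose $n_0\le CT^{-\theta/(1-\theta)}$ with $\sum_{n>n_0}\ell_n\le T/2$. The multiplier is
\[
H(z):=\prod_{n>n_0}\int_0^1e^{-\ell_nzs}ds.
\]
It is entire and satisfies $|e^{Tz/4}H(z)|\le e^{T|z|/4}$ on $\mathbb C$ and $H(x)\ge e^{-Tx/2}$ for $x\ge0$. At $z=i\tau$ the $n$-th factor has modulus at most $\min(1,2/(\ell_n|\tau|))$, which is at most $1/e$ when $n\le(C_1+1)|\tau|^\theta$. Thus
\[
|H(i\tau)|\le\exp\big(n_0+1-(C_1+1)|\tau|^\theta\big),\qquad\tau\in\R.
\]

The function $e^{Tz/4}\Pi_k(z)H(z)$ has exponential type at most $T/4$ and is square integrable on $i\R$. By the Paley--Wiener and Plancherel theorems there is a real $\psi_k\in L^2(0,T)$ with
\[
\int_0^T\psi_k(t)e^{-z(T-t)}dt=\frac{\Pi_k(z)H(z)}{\Pi_k(\Lambda_k)H(\Lambda_k)},\qquad
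\|\psi_k\|_{L^2}\le\frac{Ce^{n_0+T\Lambda_k/2}}{|\Pi_k(\Lambda_k)|}.
\]
The family $(\psi_k)$ is biorthogonal to $(e^{-\Lambda_l(T-t)})$. Put $f:=-\sum_ky_ke^{-\Lambda_kT}\mathsf B_k^{-1}\psi_k$. By \eqref{Pilow}, if $\theta':=\theta(1+\eps)<1$,
\[
\|f\|_{L^2}\le Ce^{n_0}\|y\|_{\ell^2}\sum_k\exp\big(C_\eps k^{1+\eps}-cTk^{1/\theta}\big)\le\exp\big(C'_\eps T^{-\theta'/(1-\theta')}\big)\|y\|_{\ell^2}.
\]
The last step uses Young's inequality. So the series converges and solves the moment problem. The estimate follows because $\eps$ is arbitrary.
\end{proof}

\section{Proof of Theorem \ref{main}: Control at the singular point}\label{s5}
Here $\Lambda_k=\lambda_k^2$, $\mathsf B_k=\lambda_k^{1-r}b_k$ and $\theta=N/4$. By \eqref{count}, $\Lambda_k$ is comparable to $k^{1/\theta}$.

\subsection{Existence of controls and upper estimate of the cost}
Let $N\in\{2,3\}$, and let $\xi$ satisfy the conclusions of Propositions \ref{gap} and \ref{point}. For large $k$ we have $|\Lambda_l-\Lambda_k|\ge|\lambda_l-\lambda_k|$ for all $l$. By \eqref{count}, at most $Ck^{1-1/N}$ factors of the product in \eqref{hyp} are smaller than $1$. Each of them is at least $\exp(-k^{1/N+\eps})$. Hence
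\[
|\mathsf B_k|\prod_{l\ne k}\min(1,|\Lambda_l-\Lambda_k|)\ge\exp\big(-k^{2/N+\eps}-Ck^{1+\eps}\big)
\]
for large $k$. The left side is positive for every $k$, and $2/N\le1$, so \eqref{hyp} holds.

Since $\theta/(1-\theta)=N/(4-N)$, Proposition \ref{mom} and \eqref{modes} prove statements 1 and 2 for $T\le1$. For $T>1$ we extend a control on $(0,1)$ by zero.

\subsection{Lower estimate of the cost and the case $N\ge4$}
Let $\Omega$ be admissible, and suppose that \eqref{sys} is null controllable at time $T$; otherwise there is nothing to prove. By \eqref{modes}, $\OO$ vanishes on no eigenfunction. So the spectrum is simple and all $\mathsf B_k$ are nonzero. Let $f$ drive $\Phi_1$ to zero, and set $F(z):=\int_0^Tf(t)e^{zt}dt$. Then
\[
F(\Lambda_1)=-1/\mathsf B_1,\qquad F(\Lambda_k)=0\quad\text{for }k\ge2.
\]

If $N\ge4$, then $\sum_k\Lambda_k^{-1}=\infty$. The function $e^{-Tz}F(z)$ is bounded in the right half-plane and its zeros violate the Blaschke condition. Hence $F\equiv0$, a contradiction. This proves statement 4.

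Now let $N\in\{2,3\}$ and $T\le1$. For $\rho$ above a threshold independent of $T$, the function $F$ has at least $c\rho^\theta$ zeros in $|z-\Lambda_1|\le\rho$. Jensen's formula on $|z-\Lambda_1|\le2\rho$ gives
\[
c_1\rho^\theta\le\log\|f\|_{L^2}+T(\Lambda_1+2\rho)+\log|\mathsf B_1|.
\]
For small $T$ we take $\rho=(c_1/(4T))^{1/(1-\theta)}$ and obtain $\log\|f\|_{L^2}\ge cT^{-\theta/(1-\theta)}$. This proves statement 3.\hfill$\square$

\section{Nonlinear and higher order equations}\label{s6}
To pass to the nonlinear equation we use a quadratic iteration in time, as in \cite{ACU}; see also the survey \cite{Mar}.

\begin{proof}[Proof of Theorem \ref{KS}]
Take $\alpha=\beta=\mu=0$, so that $\A=-\Delta$ and $b_k=\Phi_k(0)$. Let $\xi$ be as in Section \ref{s5}. We may assume $T\le1$. Set $\Lambda_k:=(\lambda_k-\varrho/2)^2+1$ and $\mathsf B_k:=b_k$. Since
\[
\Lambda_l-\Lambda_k=(\lambda_l-\lambda_k)(\lambda_l+\lambda_k-\varrho),
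\]
the $\Lambda_k$ are distinct, and \eqref{hyp} follows as before. They differ from the eigenvalues of $\Delta^2+\varrho\Delta$ by a constant, which amounts to multiplying $u$ and $f$ by an exponential in $t$. By Proposition \ref{mom}, the linearized equation is null controllable in any time $\tau\le1$, with cost at most $\exp(C\tau^{-4})$.

Let $Y:=H^2\cap H^1_0$ and $\mathcal Z_\tau:=C([0,\tau];L^2)\cap L^2(0,\tau;Y)$. As $N\le3$, the dual $Y'$ contains $\delta_0$ and $L^1$. The linear equation with datum $u_0$ and source $g$ satisfies the energy estimate $\|u\|_{\mathcal Z_\tau}\le C(\|u_0\|+\|g\|_{L^2(Y')})$, uniformly for $\tau\le1$. From $\|\nabla u\|^2\le\|u\|\,\|\Delta u\|$ we get
\[
\|\nabla u\cdot\nabla v\|_{L^2(Y')}\le C\|\nabla u\|_{L^4(L^2)}\|\nabla v\|_{L^4(L^2)}\le C\|u\|_{\mathcal Z_\tau}\|v\|_{\mathcal Z_\tau}.
\]
The first inequality, used on short intervals, gives uniqueness for the nonlinear problem.

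Let $f$ be the linear null control of $u_0$ in time $\tau$, and let $u^{\rm lin}$ be the corresponding linear solution. If $\|u^{\rm lin}\|_{\mathcal Z_\tau}$ is small, the contraction principle gives a nonlinear solution $u$ with the same datum and control, and $\|u-u^{\rm lin}\|_{\mathcal Z_\tau}\le C\|u^{\rm lin}\|_{\mathcal Z_\tau}^2$. Since $u^{\rm lin}(\tau)=0$, there is $C_2$ such that $e^{C_2\tau^{-4}}\|u_0\|\le1$ implies
\begin{equation}\label{step}
\|f\|_{L^2}+\|u\|_{\mathcal Z_\tau}\le e^{C_2\tau^{-4}}\|u_0\|,\qquad\|u(\tau)\|\le e^{C_2\tau^{-4}}\|u_0\|^2.
\end{equation}

Split $[0,T)$ into consecutive intervals $[t_n,t_{n+1})$ of lengths $\tau_n=\tau_0(3/2)^{-n/4}$, $n\ge0$. Put $A_n:=C_2\tau_n^{-4}$, so that $A_{n+1}=3A_n/2$. If $\|u(t_n)\|\le e^{-2A_n}$, then \eqref{step} gives
\[
\|u(t_{n+1})\|\le e^{-3A_n}=e^{-2A_{n+1}},
\]
with control and solution of norm at most $e^{-A_n}$ on $[t_n,t_{n+1}]$. For $\|u_0\|\le e^{-2A_0}$, the concatenation gives $f\in L^2(0,T)$ and $u\in\mathcal Z_T$ with $u(T)=0$.
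\end{proof}

Section \ref{s3} holds in all dimensions, so it also determines the critical dimension for every order. For integers $0\le r<m$, consider $u_t+\A^mu=0$ with $\A^iu=0$ on $\partial\Omega$ and $\CC(\A^iu)=\delta_{ir}f(t)$ for $0\le i<m$. Weak solutions are defined as in Definition \ref{weak}, with $e^{-t\A^m}$, $\A^{m-1-r}$ and a larger $s$.

\begin{theorem}
Assume \eqref{par}. If $2\le N<2m$, statements 1--3 of Theorem \ref{main} hold for this system, with $N/(2m-N)$ in place of $N/(4-N)$. If $N\ge2m$, the system is not null controllable in any admissible domain or time.
\end{theorem}
\begin{proof}
Formula \eqref{modes} holds with $\Lambda_k=\lambda_k^m$ and $\mathsf B_k=\lambda_k^{m-1-r}b_k$. We have $|\Lambda_l-\Lambda_k|\ge|\lambda_l-\lambda_k|$ when $\lambda_k\ge1$. Section \ref{s5} therefore applies with $\theta=N/(2m)$.
\end{proof}

\appendix
\section{Bessel functions and other classical tools}
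\subsection{Radial solutions}\label{bessel}
For radial functions, the equation $\A v=\lambda v$ reads $-(\rho^{2\sigma+1}v')'=\lambda\rho^{2\sigma+2\kappa-1}v$. With $z=\sqrt\lambda\rho^\kappa/\kappa$, its solutions are spanned by $z^{-\nu}J_\nu(z)$ and $z^{-\nu}Y_\nu(z)$. The derivative of the second is comparable to $\rho^{-2\sigma-1}$ near $0$, so it has infinite energy. The first is a multiple of
\begin{equation}\label{P}
P_\lambda(\rho):=\Gamma(\nu+1)\Big(\frac2z\Big)^\nu J_\nu(z)=\frac{\int_{-1}^1(1-t^2)^{\nu-1/2}\cos(zt)\,dt}{\int_{-1}^1(1-t^2)^{\nu-1/2}\,dt},
\end{equation}
by Poisson's formula \cite[Chap.~III]{Wat}. Consequently,
\begin{equation}\label{Pb}
P_\lambda(0)=1,\qquad|P_\lambda|\le1,\qquad P_\lambda(\rho)\ge\tfrac12\quad\text{if }\sqrt\lambda\rho^\kappa\le\kappa.
\end{equation}
The function $P_\lambda$ is entire in $\rho^{2\kappa}$, so it has finite energy near $0$. A logarithmic cutoff between $|x|=t^2$ and $|x|=t$ has energy $O(1/|\log t|)$, because $\sigma\ge0$. Hence $\varphi P_\lambda\in\V$ for every $\varphi\in C_c^\infty(\Omega)$ equal to $1$ near $0$, and then $\varphi P_\lambda\in D(\A)$.

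\subsection{Weyl's law}
Let $D$ be a smooth bounded domain with $0\notin\overline D$. Impose a Dirichlet or a Neumann condition on each component of $\partial D$. The sharp Weyl law for regular elliptic problems \cite[Chap.~1]{SV} says that, for $\lambda\ge1$, the number of eigenvalues of $\A$ on $D$ not exceeding $\lambda$ is
\begin{equation}\label{W}
(2\pi)^{-N}|B_1|\,\lambda^{N/2}\int_D|x|^{-\alpha N/2}dx+O(\lambda^{(N-1)/2}).
\end{equation}

\subsection{Analytic perturbations}\label{pert}
Consider a real analytic family of positive closed forms with a fixed, compactly embedded domain. Its eigenvalues, counted with multiplicity, can be arranged in analytic branches \cite[Chap.~VII, \S\S3--4]{Kat}. The slopes of the branches through an eigenvalue are the eigenvalues of the restriction of $\dot q$ to the eigenspace. If $\lambda_i$ is simple, its real normalized eigenfunction is analytic in the form norm, and
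\begin{equation}\label{PT}
\dot\lambda_i=\dot q_{ii},\qquad\dot\Phi_i=-\sum_{l\ne i}\frac{\dot q_{il}}{\lambda_l-\lambda_i}\Phi_l,\qquad\ddot\lambda_i=\ddot q(\Phi_i,\Phi_i)-2\sum_{l\ne i}\frac{\dot q_{il}^2}{\lambda_l-\lambda_i}.
\end{equation}

\subsection{Quantitative unique continuation}
Let $U$ solve $\dv(A\nabla U)=0$ on a connected manifold, with $A$ symmetric, elliptic and locally Lipschitz. Let $K$ be compact and $L\ge1$, and assume that $|U|\le e^L$ and $\sup_K|U|\ge e^{-L}$. Then
\begin{equation}\label{U1}
\sup_{B(y,\rho)}|U|\ge\rho^{CL}\qquad\text{for }y\in K,\ 0<\rho\le\rho_0,
\end{equation}
with $C$ and $\rho_0$ independent of $U$ and $L$. Indeed, a chain of three-ball inequalities \cite{ARRV} gives the lower bound $e^{-CL}$ on balls of a fixed radius. The doubling index at that radius is then at most $CL$. By \cite{GaL} it is at most $C'L$ at all smaller radii.

Suppose next that $U$ is a smooth solution in a half-ball $B_\rho^+$, $\rho\le1$, and vanishes on the flat part of its boundary. Let $\eta$ be $\rho$ times the supremum of $|\dn U|$ on that part. The stability estimate for the Cauchy problem (\cite[Lemma 4.3]{Lin}, \cite[Theorem 1.7]{ARRV}), together with rescaling and local boundedness, gives
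\begin{equation}\label{U2}
\sup_{B^+_{c\rho}}|U|\le C\eta^\vartheta\Big(\eta+\sup_{B_\rho^+}|U|\Big)^{1-\vartheta}.
\end{equation}
Here $c,\vartheta\in(0,1)$ and $C$ depend only on the dimension and on the ellipticity and Lipschitz constants of $A$.

\end{document}
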